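\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}

\title{A Short Proof of Stability and $\ell^2$-gain Bounds for Adaptive Control Systems with Event-triggered Try-once-discard Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of Wakaiki's criterion for gain-scheduling control of a discrete-time linear plant under an event-triggered try-once-discard protocol. The criterion says that a family of linear matrix inequalities guarantees practical stability and, when the absolute thresholds of the trigger are zero, a prescribed decay rate and $\ell^2$-gain. We replace the time-varying Lyapunov function and multipliers of the original proof with one fixed norm. Evaluating the matrix inequalities at a single vector yields a dissipation inequality for this norm, from which the three conclusions follow by summation and the triangle inequality. The argument makes the ultimate bound explicit and also covers switching control.
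\end{abstract}

\section{Introduction}
\IEEEPARstart{W}{hen} sensors share a network, one must decide when to transmit and which sensor to serve. Event-triggered control \cite{Tabuada,Heemels} settles the first question by comparing a measurement error with a threshold. The Try-Once-Discard (TOD) protocol \cite{Walsh} settles the second in favor of the largest error.

Wakaiki \cite{Wakaiki} combined the two mechanisms and let the feedback gain depend on the error level that the protocol reveals to the controller. The main theorem there, \cite[Theorem 3.1]{Wakaiki}, is a linear matrix inequality (LMI) condition for practical stability, a decay rate, and an $\ell^2$-gain bound under gain scheduling. Its proof, the only earlier one that we know of, builds on the S-procedure for piecewise affine systems \cite{Johansson,Feng} and on a parameter-dependent Lyapunov function of the kind used in \cite{Daafouz,Donkers}. The Lyapunov matrix and the multipliers are interpolated along the trajectory. The resulting time-varying matrix inequality is reduced to the LMIs through a Schur complement and a double convex combination, and a further estimate based on Young's inequality gives practical stability.

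For switched linear systems, there is a known alternative to parameter-dependent Lyapunov functions. Ahmadi, Jungers, Parrilo, and Roozbehani \cite[Corollary 3.5 and Remark 3.2]{Ahmadi} observed that LMIs such as those of \cite{Daafouz} make the pointwise maximum of the quadratic forms a common Lyapunov function. Such maxima also appear in the performance analysis of linear inclusions \cite{Goebel}. Moreover, passing from a Lipschitz Lyapunov function to a bound under additive disturbances is a standard step in input-to-state stability; see, e.g., \cite[Appendix A]{Mironchenko}.

In this paper, we use these two ideas to prove Wakaiki's theorem with its hypotheses and conclusions unchanged. The LMIs imply a single inequality between vectors, in which time does not appear, for the norm $\max_p(x^\top P_px)^{1/2}$. We obtain it by inserting one test vector into the LMIs and averaging once. Since the Lyapunov function is a norm, the effect of noise and absolute thresholds is then bounded by the triangle inequality. The references above are cited for credit only, and the proof relies on none of their results.

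Section II recalls the closed-loop system. Section III proves the theorem for gain-scheduling control and adapts the proof to switching control. Section IV evaluates the resulting bound for a scalar plant, and Section V concludes the paper.

\paragraph*{Notation}
The set of nonnegative integers is $\mathbb{Z}_+$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm and its induced matrix norm, and $\|v\|_{\ell^2}^2:=\sum_{k\ge0}\|v[k]\|^2$. Inequalities between vectors are entrywise, $P\succ0$ means that $P$ is symmetric positive definite, and $\star$ marks a block determined by symmetry. The operations $\col$ and $\diag$ stack vectors and form block-diagonal matrices. We put $\mathcal{J}_n:=\{1,-1\}^n$. A quotient $s/0$ is $+\infty$ if $s>0$ and $-\infty$ if $s\le0$.

\section{Problem Statement}
The setting is that of \cite{Wakaiki}. The plant is
\begin{equation}\label{eq:plant}
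\begin{cases}
x[k+1]=Ax[k]+Bu[k]\\
y[k]=Cx[k]+Dw[k]\\
z[k]=Fx[k],
\end{cases}
\end{equation}
with state $x[k]\in\mathbb{R}^{n_x}$, input $u[k]$, measurement $y[k]\in\mathbb{R}^{n_y}$, noise $w[k]$, and performance signal $z[k]$. The controller holds a vector $\tilde y[k]$, whose $i$th entry is the most recently transmitted value of $y_i$. The initial memory $\tilde y[-1]$ is arbitrary.

{\bf Event-triggered TOD protocol:}
Fix $\Delta_{\max}>\Delta_{\min}\ge0$, weights $\lambda_i>0$, and absolute thresholds $\delta_i\ge0$. At time $k$, the trigger computes
\[
E_i':=\frac{|\tilde y_i[k-1]-y_i[k]|-\delta_i}{\lambda_i|y_i[k]|},\qquad E':=\max_iE_i',
\]
and acts as follows.
\begin{enumerate}
\item If $E'<\Delta_{\min}$, nothing is sent.
\item If $E'\ge\Delta_{\max}$, every $y_i[k]$ with $E_i'\ge\Delta_{\max}$ is sent.
\item In the remaining case, one $y_i[k]$ with $E_i'=E'$ is sent.\hfill$\Box$
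\end{enumerate}

Let $E[k]$ be the point of $[\Delta_{\min},\Delta_{\max}]$ nearest to $E'$, and let $e[k]:=\tilde y[k]-y[k]$. If $y_i[k]$ is sent, then $e_i[k]=0$. If it is not, then $\tilde y_i[k]=\tilde y_i[k-1]$, and $E_i'\le E[k]$ in each of the three cases. Hence, for all $i$ and $k$,
\begin{equation}\label{eq:error}
|e_i[k]|\le\lambda_iE[k]\,|y_i[k]|+\delta_i.
\end{equation}
The control law is $u[k]=K(E[k])\tilde y[k]$, so that
\begin{equation}\label{eq:loop}
x[k+1]=Ax[k]+BK(E[k])\,(y[k]+e[k]).
\end{equation}

\begin{definition}[Practical stability and decay rate]
We call the closed loop {\em practically stable} if each $\bar w\ge0$ admits an {\em ultimate bound} $\eta\ge0$, that is, $\limsup_{k\to\infty}\|x[k]\|\le\eta$ along all trajectories with $\sup_k\|w[k]\|_\infty\le\bar w$. It has {\em decay rate} $\sigma$ if, for some $c\ge1$, we have $\|x[k]\|\le c\sigma^k\|x[0]\|$ for all $k\in\mathbb{Z}_+$ whenever $w=0$ and all $\delta_i=0$.
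\end{definition}

\begin{definition}[$\ell^2$-gain]
The closed loop has {\em $\ell^2$-gain at most $\gamma$} if, when all $\delta_i=0$, every $w\in\ell^2$ produces $z\in\ell^2$, with $\|z\|_{\ell^2}\le\gamma\|w\|_{\ell^2}$ if $x[0]=0$.
\end{definition}

In \cite{Wakaiki}, the definition of the decay rate has $\rho_i$ as a misprint for $\delta_i$. As in the proof given there, both the decay rate and the $\ell^2$-gain refer to the case $\delta_i=0$.

\section{Main Results}
\subsection{Gain-scheduling control}
Put $\Delta_1:=\Delta_{\min}$ and $\Delta_2:=\Delta_{\max}$. Each $E\in[\Delta_1,\Delta_2]$ determines unique weights $\alpha_1,\alpha_2\ge0$ with $\alpha_1+\alpha_2=1$, through the first equation below. For given gains $K_1$ and $K_2$, the second equation defines the controller:
\begin{equation}\label{eq:GS}
E=\alpha_1\Delta_1+\alpha_2\Delta_2,\qquad K(E):=\alpha_1K_1+\alpha_2K_2.
\end{equation}
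For $\bm j\in\mathcal{J}_{n_y}$, set $\Lambda_{\bm j}:=\diag(\lambda_1j_1,\dots,\lambda_{n_y}j_{n_y})$ and
\[
G_{p,\bm j}:=\begin{bmatrix}
A+BK_pC&BK_pD&BK_p\\
F&0&0\\
\Delta_p\Lambda_{\bm j}C&\Delta_p\Lambda_{\bm j}D&0\\
0&0&I
\end{bmatrix}.
\]
By a {\em multiplier} we mean a pair $(\Upsilon,Z)$ of symmetric matrices, where $Z\in\mathbb{R}^{n_y\times n_y}$ and
\[
\Upsilon=\begin{bmatrix}L&N\\ \star&M\end{bmatrix}\in\mathbb{R}^{2n_y\times2n_y}
\]
has nonnegative entries. With each multiplier we associate $N^\pm:=N\pm N^\top$ and
\[
R:=\begin{bmatrix}L+M+N^+&L-M-N^-\\ \star&L+M+Z\end{bmatrix}.
\]
These matrices carry the same subscripts as the multiplier.

\begin{theorem}[{Wakaiki \cite[Theorem 3.1]{Wakaiki}}]\label{thm:GS}
Let $\sigma\in(0,1]$ and $\gamma>0$. Suppose that there are $P_1,P_2\succ0$ and multipliers $(\Upsilon_{q,\bm j},Z_{q,\bm j})$ such that
\begin{equation}\label{eq:LMI}
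\begin{bmatrix}
\Gamma_{p,q,\bm j}&G_{p,\bm j}^\top\Xi_{q,\bm j}\\
\star&\Xi_{q,\bm j}
\end{bmatrix}\succ0
\end{equation}
for all $p,q\in\{1,2\}$ and $\bm j\in\mathcal{J}_{n_y}$, where
\begin{align*}
\Gamma_{p,q,\bm j}&:=\diag(\sigma^2P_p,\ \gamma^2I,\ N^+_{q,\bm j}+Z_{q,\bm j}),\\
\Xi_{q,\bm j}&:=\diag(P_q,\ I,\ R_{q,\bm j}).
\end{align*}
Then the closed loop of Section II with the gain \eqref{eq:GS} has decay rate $\sigma$ and $\ell^2$-gain at most $\gamma$. It is practically stable with ultimate bound $\eta=\rho\bar\delta$, where
\[
\bar\delta:=\max_i\big((\Delta_{\max}\lambda_i+1)\bar w\|D\|_\infty+\delta_i\big)
\]
and $\rho\ge0$ is independent of $\bar w$ and the $\delta_i$.
\end{theorem}

\begin{IEEEproof}
Fix $\theta\in(0,\sigma]$ with $\theta<1$ such that \eqref{eq:LMI} holds with $\theta$ in place of $\sigma$, and make this replacement in $\Gamma_{p,q,\bm j}$. For $\sigma<1$ we may take $\theta=\sigma$. For $\sigma=1$ any $\theta$ close enough to $1$ will do, because the LMIs are strict and finite in number. Define the norm
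\[
\nu(x):=\max_p\,(x^\top P_px)^{1/2}.
\]

1. We first prove an inequality for arbitrary vectors $x,w,e$ and arbitrary $E\in[\Delta_{\min},\Delta_{\max}]$. Write $y:=Cx+Dw$ and $x^+:=Ax+BK(E)(y+e)$. We claim that if $|e_i|\le\lambda_iE|y_i|$ for all $i$, then
\begin{equation}\label{eq:key}
\nu(x^+)^2+\|Fx\|^2\le\theta^2\nu(x)^2+\gamma^2\|w\|^2.
\end{equation}

Choose $q$ attaining the maximum in $\nu(x^+)$, choose $\bm j$ with $j_iy_i=|y_i|$ for all $i$, and omit these two subscripts. The vector $a:=E\Lambda y$ satisfies $a\pm e\ge0$. Put
\[
\xi:=\col(x,w,e),\qquad\zeta:=\col(x^+,Fx,a,e).
\]
Since $G_p\xi=\col(Ax+BK_p(y+e),Fx,\Delta_p\Lambda y,e)$, we have $\zeta=\sum_p\alpha_pG_p\xi$ by \eqref{eq:GS}. Evaluating the quadratic form of \eqref{eq:LMI} at $\col(\xi,-\zeta)$ gives
\begin{equation}\label{eq:test}
\xi^\top\Gamma_p\xi-2\zeta^\top\Xi G_p\xi+\zeta^\top\Xi\zeta\ge0.
\end{equation}
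Averaging with the weights $\alpha_p$ yields $\zeta^\top\Xi\zeta\le\sum_p\alpha_p\xi^\top\Gamma_p\xi$. Reading off the diagonal blocks and using $x^\top P_px\le\nu(x)^2$, we obtain \eqref{eq:key} with the additional term
\[
\begin{bmatrix}a\\e\end{bmatrix}^{\!\top}\!R\begin{bmatrix}a\\e\end{bmatrix}-e^\top(N^++Z)e
=\begin{bmatrix}a+e\\a-e\end{bmatrix}^{\!\top}\!\Upsilon\begin{bmatrix}a+e\\a-e\end{bmatrix}
\]
on its left side. The equality holds because both sides expand to
\begin{multline*}
a^\top(L+M+N^+)a+2a^\top(L-M-N^-)e\\
+e^\top(L+M-N^+)e.
\end{multline*}
This term is nonnegative, since $\Upsilon$ and $a\pm e$ have nonnegative entries. The claim follows.

2. Let all $\delta_i=0$. By \eqref{eq:error} and \eqref{eq:loop}, the inequality \eqref{eq:key} applies at every step of a trajectory. Summing it over $k$ and using $\theta<1$, we get
\[
\|z\|_{\ell^2}^2\le\nu(x[0])^2+\gamma^2\|w\|_{\ell^2}^2.
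\]
Thus the $\ell^2$-gain is at most $\gamma$.

3. Now let the $\delta_i$ be arbitrary and $\sup_k\|w[k]\|_\infty\le\bar w$. Fix $k$ and omit it from the notation. By \eqref{eq:error},
\[
|(e+Dw)_i|\le\lambda_iE|(Cx)_i|+\bar\delta.
\]
Clipping each entry therefore gives $e+Dw=f+g$ with $|f_i|\le\lambda_iE|(Cx)_i|$ and $\|g\|_\infty\le\bar\delta$. Then
\[
x[k+1]=\big(Ax+BK(E)(Cx+f)\big)+BK(E)g.
\]
By \eqref{eq:key} for the triple $(x,0,f)$, the first summand has $\nu$-norm at most $\theta\nu(x)$. The second has $\nu$-norm at most $\kappa\bar\delta$, where
\[
\kappa:=\max_p\ \max_{\|v\|_\infty\le1}\nu(BK_pv).
\]
Hence $\nu(x[k+1])\le\theta\nu(x[k])+\kappa\bar\delta$. Iterating, and choosing $c_1,c_2>0$ with $c_1\|\cdot\|\le\nu\le c_2\|\cdot\|$, we arrive at
\begin{equation}\label{eq:ISS}
\|x[k]\|\le\frac{c_2}{c_1}\theta^k\|x[0]\|+\rho\bar\delta,\qquad\rho:=\frac{\kappa}{c_1(1-\theta)}.
\end{equation}
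Letting $k\to\infty$ gives the ultimate bound. The case $\bar\delta=0$ gives the decay rate, since $\theta\le\sigma$.
\end{IEEEproof}

\begin{remark}
The sign vector $\bm j$, the identity that relates $R$ to $\Upsilon$, and the splitting into $f$ and $g$ come from \cite{Wakaiki}. The first two are built into the statement of the theorem. The simplification is due to the choice of $\nu$. Selecting the maximizing index $q$ fixes one matrix $P_q$ and one multiplier, so neither is interpolated and the next error level $E[k+1]$ never enters. The test vector takes the place of the Schur complement. Finally, the triangle inequality for $\nu$ leaves no cross term, so Young's inequality and its auxiliary parameters are not needed.
\end{remark}

\subsection{Switching control}
In this subsection, the levels $\Delta_p$ form a partition
\[
\Delta_{\min}=\Delta_0<\Delta_1<\dots<\Delta_r=\Delta_{\max}.
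\]
For given gains $K_1,\dots,K_r$, the controller is
\begin{equation}\label{eq:SC}
K(E):=K_p,\qquad p:=\min\{s\ge1:E\le\Delta_s\}.
\end{equation}
The matrices $G_{p,\bm j}$ are formed from these $K_p$ and $\Delta_p$.

\begin{theorem}\label{thm:SC}
Let $\sigma\in(0,1]$ and $\gamma>0$. Suppose that there are $P_1,\dots,P_r\succ0$ such that, for each $p,q\in\{1,\dots,r\}$ and $\bm j\in\mathcal{J}_{n_y}$, the LMI \eqref{eq:LMI} holds for some multiplier, which may now depend on $p$ as well as on $q$ and $\bm j$. Then the conclusions of Theorem~\ref{thm:GS} hold for the gain \eqref{eq:SC}.
\end{theorem}

\begin{IEEEproof}
Define $\theta$, $\nu$, and $\kappa$ as before, with $p$ ranging over $1,\dots,r$. In part 1, take $p$ from \eqref{eq:SC} and set $a:=\Delta_p\Lambda y$. Since $E\le\Delta_p$, we still have $a\pm e\ge0$. Now $\zeta=G_p\xi$, so \eqref{eq:test} for this one $p$ gives $\zeta^\top\Xi\zeta\le\xi^\top\Gamma_p\xi$ without averaging. The rest of part 1 and parts 2 and 3 apply unchanged.
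\end{IEEEproof}

\begin{remark}
The switching criterion \cite[Theorem 3.2]{Wakaiki} is the case $P_1=\dots=P_r$ with multipliers independent of $q$. Allowing distinct $P_p$ is the familiar switched Lyapunov function relaxation \cite{Riedinger}, and it requires no additional argument here.
\end{remark}

\section{Numerical Example}
We evaluate \eqref{eq:ISS} for the unstable scalar plant with $A=1.5$ and $B=C=D=F=1$. Let $\lambda_1=1$, $\Delta_{\min}=0.1$, and $\Delta_{\max}=0.4$, and use \eqref{eq:GS} with $K_1=-1$ and $K_2=-1.5$. Take $\sigma=0.8$, $\gamma=20$, $P_1=P_2=20$, and the multiplier $L=M=0$, $N=30$, $Z=1$ for all $q$ and $\bm j$.

Here $\Xi=\diag(20,1,60,1)\succ0$, so \eqref{eq:LMI} is equivalent to $\Gamma_p-G_p^\top\Xi G_p\succ0$. For $p=1,2$ and either sign $\bm j$, this matrix is $20$ times
\[
\begin{bmatrix}0.31&0.47&0.5\\ \star&18.97&-1\\ \star&\star&2\end{bmatrix},\quad
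\begin{bmatrix}0.11&-0.48&0\\ \star&17.27&-2.25\\ \star&\star&0.75\end{bmatrix},
\]
respectively. The leading principal minors are $0.31$, $5.6598$, $5.7971$ for the first matrix and $0.11$, $1.6693$, $0.6951$ for the second, so Theorem~\ref{thm:GS} applies. With $\theta=0.8$, $c_1=c_2=\sqrt{20}$, and $\kappa=1.5\sqrt{20}$, the bound \eqref{eq:ISS} reads
\[
|x[k]|\le0.8^k|x[0]|+7.5\,(1.4\bar w+\delta_1)\qquad\forall k\in\mathbb{Z}_+.
\]

\section{Conclusion}
We derived Wakaiki's criteria for gain-scheduling and switching control from one dissipation inequality for a fixed norm, and we expressed the ultimate bound in terms of a solution of the LMIs. The proof uses the protocol only through the range of $E[k]$ and the error bound \eqref{eq:error}. It therefore applies to any other transmission rule with these two properties.

\begin{thebibliography}{99}
\bibitem{Tabuada}
P.~Tabuada, ``Event-triggered real-time scheduling of stabilizing control tasks,'' \emph{IEEE Trans. Automat. Control}, vol.~52, pp.~1680--1685, 2007.

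\bibitem{Heemels}
W.~P.~M.~H. Heemels, M.~C.~F. Donkers, and A.~R. Teel, ``Periodic event-triggered control for linear systems,'' \emph{IEEE Trans. Automat. Control}, vol.~58, pp.~847--861, 2013.

\bibitem{Walsh}
G.~C. Walsh, H.~Ye, and L.~G. Bushnell, ``Stability analysis of networked control systems,'' \emph{IEEE Trans. Control Syst. Technol.}, vol.~10, pp.~438--446, 2002.

\bibitem{Wakaiki}
M.~Wakaiki, ``Stability and $\ell^2$-gain analysis of adaptive control systems with event-triggered try-once-discard protocols,'' arXiv:1705.05995, 2017.

\bibitem{Johansson}
M.~Johansson and A.~Rantzer, ``Computation of piecewise quadratic Lyapunov functions for hybrid systems,'' \emph{IEEE Trans. Automat. Control}, vol.~43, pp.~555--559, 1998.

\bibitem{Feng}
G.~Feng, ``Stability analysis of piecewise discrete-time linear systems,'' \emph{IEEE Trans. Automat. Control}, vol.~47, pp.~1108--1112, 2002.

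\bibitem{Daafouz}
J.~Daafouz and J.~Bernussou, ``Parameter dependent Lyapunov functions for discrete time systems with time varying parametric uncertainties,'' \emph{Systems Control Lett.}, vol.~43, pp.~355--359, 2001.

\bibitem{Donkers}
M.~C.~F. Donkers, W.~P.~M.~H. Heemels, N.~van~de Wouw, and L.~Hetel, ``Stability analysis of networked control systems using a switched linear systems approach,'' \emph{IEEE Trans. Automat. Control}, vol.~56, pp.~2101--2115, 2011.

\bibitem{Ahmadi}
A.~A. Ahmadi, R.~M. Jungers, P.~A. Parrilo, and M.~Roozbehani, ``Joint spectral radius and path-complete graph Lyapunov functions,'' \emph{SIAM J. Control Optim.}, vol.~52, pp.~687--717, 2014. Numbering as in arXiv:1111.3427.

\bibitem{Goebel}
R.~Goebel, T.~Hu, and A.~R. Teel, ``Dual matrix inequalities in stability and performance analysis of linear differential/difference inclusions,'' in \emph{Current Trends in Nonlinear Systems and Control}. Boston: Birkh\"auser, 2006.

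\bibitem{Mironchenko}
A.~Mironchenko, C.~Kawan, and J.~Gl\"uck, ``Nonlinear small-gain theorems for input-to-state stability of infinite interconnections,'' arXiv:2007.05705, 2020.

\bibitem{Riedinger}
J.~Daafouz, P.~Riedinger, and C.~Iung, ``Stability analysis and control synthesis for switched systems: A switched Lyapunov function approach,'' \emph{IEEE Trans. Automat. Control}, vol.~47, pp.~1883--1887, 2002.
\end{thebibliography}

\end{document}
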